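# How Much Does Committing to Query Save? Tight Bounds for a Multi-Product Persuasion Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

How many times must a sender simulate a receiver in order to persuade her almost optimally? Harris, Immorlica, Lucier and Slivkins showed that a sender can gain by committing to a policy that queries the simulator after the state is revealed. We measure this gain in the $n$-product extension of their binary game, with a hard query budget and a worst-case distribution over receiver beliefs.

For $n\le 2$, one randomized query earns the utility of a sender who knows the belief. For $n\ge 3$, no finite budget does. To come within $\epsilon$, the sender's decision trees need $\Theta_n(\epsilon^{-\alpha})$ leaves. The exponent $\alpha$ is $n$ without commitment to query, $n-2$ with commitment and action recommendations, and $\lfloor (n-1)/2\rfloor$ with commitment and arbitrary messages. As $\epsilon\to0$ and then $n\to\infty$, the number of queries is $(1+o(1))\,n\log_n(1/\epsilon)$ in the first two cases and half of that in the third. We also show that in the binary game, the largest number of types for which $K$ committed queries can implement every profile of incentive-compatible policies is $2^{K+1}-1$.

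## 1 Introduction

In Bayesian Persuasion (BP) [KG11], the best way to disclose information depends on what the receiver already believes. Harris, Immorlica, Lucier and Slivkins [HILS23] consider a sender who does not know this belief but has a *simulation oracle*, which reports how the receiver would react to a hypothetical message. In their main model, the sender spends a budget of queries and then announces a messaging policy.

Section 6 of their paper gives the sender a further power. She may *commit to query*: she announces a procedure, sees the state, consults the oracle as the procedure dictates, and sends a message. With two states and two actions, one such query can implement any three incentive-compatible policies for three receiver types [HILS23, Theorem 6.5]. An ordinary query generally serves only two. We ask how far this improvement can be pushed.

**Motivation.** A sender who queries first must learn enough to write down a good policy. A committed sender only has to produce one sample from a good policy. She need not even know what her message will mean, since the receiver interprets it using her own belief. Counting the types that must be told apart therefore gives no lower bound, and it is conceivable that a few queries always suffice.

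**Our model.** A seller offers $n$ products, at most one of which suits the buyer. The buyer wants to buy the suitable product, or nothing if there is none. The seller wants any sale. For $n=1$ this is the Binary BP game of [HILS23], and for larger $n$ the receiver has the utility of their Example 3.6. We allow a committed sender to query adaptively and with private randomness. Her *loss* is her shortfall relative to a sender who knows the belief.

**Our results.** With one or two products, a single committed query has zero loss for every belief. With three products, this fails for every finite budget, however the messages are encoded.

For each $n\ge3$ we determine, up to a factor depending on $n$, the number of cells into which the queries must partition the belief space to guarantee loss $\epsilon$. This also gives the leading constant in the number of queries for large $n$.

| Sender | Cells, for fixed $n\ge3$ | Queries, as $\epsilon\to0$ and then $n\to\infty$ |
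|---|---|---|
| Queries before announcing a policy | $\Theta(\epsilon^{-n})$ | $(1+o(1))\,n\log_n(1/\epsilon)$ |
| Commits to query, recommends actions | $\Theta(\epsilon^{-(n-2)})$ | $(1+o(1))\,n\log_n(1/\epsilon)$ |
| Commits to query, arbitrary messages | $\Theta(\epsilon^{-\lfloor (n-1)/2\rfloor})$ | $(\frac12+o(1))\,n\log_n(1/\epsilon)$ |

In this game, then, commitment asymptotically saves half of the queries and no more. Action recommendations cannot achieve the saving, so the revelation principle fails under a query budget.

Our main technical contribution is the lower bound in the last row. Optimality imposes a *quadratic* equation on the likelihoods of each message. We show that a small partition forces this equation to extend to beliefs at which it cannot hold. The degree of the equation is the source of the factor two.

Finally, we show that "three" in [HILS23, Theorem 6.5] cannot be raised to four, and we find the exact answer for every budget.

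### 1.1 Related Work

**Persuasion with an unknown belief.** The model is due to [HILS23]; our numbered references are to its November 2023 version. The February 2025 revision concentrates on computing querying policies for a binary-action receiver, with queries made before the state is seen. Li and Lin [LL25] learn an unknown prior by binary search on probability ratios and prove tight regret bounds for repeated persuasion. Our uncommitted strategy follows the same plan of estimating ratios. Bacchiocchi et al. [BBC+24] also allow unknown utilities. In the last two papers the receiver sees the scheme used in each round, so their lower bounds do not cover hidden, state-dependent queries. We know of no earlier lower bound for a sender who commits to query.

**Sampling without learning.** Bernoulli factories [KO94] sample from a distribution without estimating its parameters. Related ideas appear in mechanism design [BKS15, DHKN17] and in persuasion with a black-box prior [DX16]. Our one-query strategy is in this spirit and uses the standard device of a uniformly random threshold.

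**Indirect messages.** Direct mechanisms can be suboptimal under computational constraints [CS04] or robustness requirements [FH18]. Messages that different receiver types read differently appear in [KMZL17] and in the proof of [HILS23, Theorem 6.5].

**Techniques.** Our lower bound adapts the polynomial method for decision trees (see [NS94]) and uses a polyhedral error bound in the style of Hoffman [Hof52]. Our search routine borrows the pooling idea of group testing [Dor43]. All proofs are self-contained.

## 2 Model and Preliminaries

Constants hidden in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ depend only on $n$. We write $[n]=\{1,\dots,n\}$ and $t_+=\max\{t,0\}$.

**Definition 2.1** ($n$-Product Game). *The states and the actions are both $\{0,1,\dots,n\}$. The utilities are $u_R(\omega,a)=\mathbb 1\{a=\omega\}$ and $u_S(\omega,a)=\mathbb 1\{a\ne0\}$. The receiver* buys *if $a\neq0$.*

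The receiver has a full-support belief $\mathbf p$, and the state is drawn from $\mathbf p$. We describe the belief by its odds $x_i=p_i/p_0$, so that $x\in(0,\infty)^n$. We put $x_0=1$ and $|x|=\sum_{i\in[n]}x_i$, which gives $p_0=1/(1+|x|)$. The belief is drawn from a finitely supported *second-order prior* $\mathcal P$ that the sender knows.

A simulation query consists of a messaging policy and a message. It matters only through the probability $\ell_\omega$ of that message in each state.

**Definition 2.2** (Simulation Oracle). *Given a nonzero $\ell\in[0,1]^{n+1}$, the oracle returns an action in $\arg\max_a \ell_ax_a$. Ties are broken by a priority order that may depend on the query but not on the belief.*

**Definition 2.3** (Strategy). *A strategy specifies a random seed $\rho$ and, for each seed and state, a finite decision tree. Internal nodes are queries, edges are answers, and leaves carry messages. The strategy's* depth *is the largest number of queries on a path. Its* size *is the largest number of leaves in one tree, counting the leaves reached by some belief.*

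> **Protocol: Persuasion with Committed Queries**
> 1. The sender announces a strategy.
> 2. The belief $x\sim\mathcal P$, the state $\omega$ and an independent seed $\rho$ are drawn.
> 3. The sender sees $(\rho,\omega)$, runs the corresponding tree, and sends the message at its leaf.
> 4. The receiver sees only her belief and the message, and best-responds.

Let $g_\omega(m,x)$ be the probability of message $m$ in state $\omega$ when the belief is $x$. The receiver picks an action $a$ that maximizes $x_ag_a(m,x)$. She breaks ties in favor of the recommended action if there is one, and otherwise in favor of buying.

We compare three classes of strategies.

- **General** (gen) strategies are unrestricted.
- **Direct** (dir) strategies use actions as messages and are Bayesian incentive-compatible (BIC): every type in the support of $\mathcal P$ is willing to follow the recommendation.
- **Uncommitted** (unc) strategies use trees that do not depend on the state. Each leaf carries a messaging policy, which is announced and then applied. This is the main model of [HILS23], with randomization allowed.

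Messages that induce the same action for each type in the support of $\mathcal P$ can be merged. This preserves best responses, size and depth. We may therefore use real-valued messages in constructions and assume finitely many messages in lower bounds.

Let $\mathrm{OPT}(x)$ be the sender's optimal utility when $x$ is known, and let $\mathrm{loss}(x)=\mathrm{OPT}(x)-\Pr[\text{buy}\mid x]$. For a class $\mathcal C$, let $N_{\mathcal C}(\epsilon)$ be the least $N$ such that every $\mathcal P$ admits a strategy in $\mathcal C$ of size at most $N$ and expected loss at most $\epsilon$. Define $K_{\mathcal C}(\epsilon)$ in the same way for depth.

Let $\eta_j\in(0,1)$ solve $(1-\eta)^j=\eta$, and put
$$\gamma_j=\ln(1/\eta_j),\qquad \beta_r=\sum_{j=1}^r 1/\gamma_j,\qquad k=\lfloor (n-1)/2\rfloor .$$
Then $\beta_1=1/\ln2$, and $\beta_r=(1+o(1))\,r/\ln r$ by Lemma 4.1.

**Theorem 2.4** (Main Theorem). *Fix $n\ge3$, and let $\alpha_{\rm unc}=n$, $\alpha_{\rm dir}=n-2$ and $\alpha_{\rm gen}=k$. For each class $\mathcal C$ in the $n$-product game, with $\alpha=\alpha_{\mathcal C}$ and $\epsilon\to0$,*
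$$N_{\mathcal C}(\epsilon)=\Theta(\epsilon^{-\alpha})
\qquad\text{and}\qquad
\frac{\alpha\ln(1/\epsilon)}{\ln(n+1)}-O(1)\le K_{\mathcal C}(\epsilon)\le\beta_\alpha\ln(1/\epsilon)+O(1).$$

The upper bounds are Theorem 4.2. The lower bounds follow from Theorem 5.1, because a tree of depth $K$ has at most $(n+1)^K$ leaves.

For three products, $K_{\rm gen}(\epsilon)$ lies between $\log_4(1/\epsilon)$ and $\log_2(1/\epsilon)$, up to additive constants. For any $n\ge3$, every limit point of $K_{\rm unc}(\epsilon)/K_{\rm gen}(\epsilon)$ lies between $n/(\beta_k\ln(n+1))$ and $\beta_n\ln(n+1)/k$. Both quantities tend to $2$ as $n\to\infty$.

## 3 What Does the Sender Need to Know?

### 3.1 Where Utility Is Lost

For $y\in[0,\infty)^n$, let $\sigma^y$ be the following policy. In state $i\ge1$ it recommends $i$. In state $0$ it recommends each $i\geq 1$ with probability $y_i/\max\{1,|y|\}$, and otherwise recommends $0$. If $y\le x$ coordinatewise, then $\sigma^y$ is BIC for $x$ and earns $1-p_0(1-|y|)_+$.

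For an arbitrary strategy, write
$$g(m,x)=g_0(m,x),\qquad h(m,x)=\sum_{i\in[n]}x_i\,g_i(m,x).$$
Thus $\sum_m g(m,x)=1$ and $\sum_m h(m,x)=|x|$. Let $\lambda(m,x)$ equal $h-g$ if the receiver buys after $m$, and $2h$ otherwise.

**Lemma 3.1.** *We have $\mathrm{OPT}(x)=1-p_0(1-|x|)_+$ and $\lambda\ge\min\{h,|h-g|\}$. If $|x|\le1$, then $\sum_m\lambda(m,x)\le2\,\mathrm{loss}(x)$.*

So when $|x|\le1$, zero loss forces $h(h-g)=0$ for every message.

### 3.2 When One Query Is Enough

Given a set $J\subseteq[n]$ and thresholds $\theta_i>0$ for $i\in J$, a *test* is the query proportional to $\ell_0=1$, $\ell_i=1/\theta_i$ on $J$, and zero elsewhere. The answer $i\in J$ implies $x_i\ge\theta_i$. The answer $0$ implies $x_i\le\theta_i$ for all $i\in J$.

**Proposition 3.2.** *For $n\le2$, a direct strategy of depth one has zero loss for every belief.*

In state $0$, the sender tests with $\theta_1=U$ and $\theta_2=1-U$ for a uniform $U\in(0,1)$, and recommends the answer. In effect, she fills the unit interval with product 1 from the left and with product 2 from the right.

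## 4 Near-Optimal Querying Strategies

All three of our strategies estimate some of the odds with the following routine.

**Lemma 4.1** (Search). *Let $I\subseteq[n]$ have $r$ elements, and let $0<\delta\le c$. A deterministic tree can output numbers $y_i\geq 0$ with $y_i\le\min\{x_i,c\}\le y_i+\delta$ for all $i\in I$. One such tree has size at most $(2c/\delta)^r$. Another has depth at most $\beta_r\ln(c/\delta)+O(1)$. Moreover, $\beta_r=(1+o(1))\,r/\ln r$ as $r\to\infty$.*

An uncommitted sender estimates all $n$ odds. A direct sender estimates $n-2$ of them and treats the other two as in Proposition 3.2.

A general sender can divide the work among the states. Her message is a point on the line, and state $0$ sends a uniform point of $[0,1]$. If state $i$ sends a uniform point of an interval of length at most $x_i$, the receiver buys at every point of that interval. Half of the products fill $[0,1]$ from the left and the other half from the right. Neither half needs to know the other's odds, because the receiver works out for herself whether the message fell in the gap.

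> **Algorithm 1: Filling from Both Ends**
>
> **Require:** an accuracy $\delta\in(0,1)$ and a partition of $[n]$ into groups $G_1,G_2$ of size at most $k+1$.
>
> In state $0$, send a uniform point of $[0,1]$. In a state $i$ that belongs to group $G$:
> 1. Query the indicator vector of $G$. The answer $j$ has the largest odds in $G$.
> 2. Test $x_j$ against $c=1,\frac12,\frac14,\dots$ while $c\ge\delta$, stopping at the first answer $j$.
> 3. Assign intervals to the products of $G$ as follows.
>    - If no test answered $j$, all intervals are empty.
>    - If the first test answered $j$, product $j$ gets $[0,1]$ and the other intervals are empty.
>    - Otherwise $c\le x_j\le2c$. Apply Lemma 4.1 to $G\setminus\{j\}$ with cap $2c$. Starting at $0$, lay down consecutive intervals of the returned lengths in index order, followed by an interval of length $x_j$ for $j$.
> 4. If the interval of $i$ has length zero, reveal the state. Otherwise draw a uniform point $t$ from it. Send $t$ if $G=G_1$ and $1-t$ if $G=G_2$.

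The sender does not know the right endpoint of the interval of $j$. We show that two more queries nevertheless let her sample from it exactly.

**Theorem 4.2.** *Fix $n\ge3$, a class $\mathcal C$ with exponent $\alpha$, and $\epsilon\in(0,1)$. Some strategy in $\mathcal C$ of size $O(\epsilon^{-\alpha})$ has loss at most $\epsilon$ for every belief. So does some strategy in $\mathcal C$ of depth $\beta_\alpha\ln(1/\epsilon)+O(1)$.*

## 5 The Limits of Commitment

**Theorem 5.1.** *Fix $n\ge3$ and a class $\mathcal C$ with exponent $\alpha$. For every sufficiently small $\epsilon>0$, there is a finitely supported second-order prior on beliefs with $p_0\ge\frac12$ under which every strategy in $\mathcal C$ with expected loss at most $\epsilon$ has size $\Omega(\epsilon^{-\alpha})$.*

The uncommitted bound is a packing argument. For the other two, we examine a strategy on small clusters of beliefs next to the hyperplane $|x|=1$.

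### 5.1 Functions of Few Ratios

Let $\mathcal V=\{0,1\}^n\setminus\{0\}$, and let $Z\subset\mathbb Z_{\ge0}^n$ be the set of sums of subsets of $\mathcal V$. For $f:Z\to\mathbb R$, define
$$Df=\sum_{W\subseteq\mathcal V}(-1)^{|W|}f\Big(\sum_{v\in W}v\Big).$$
Only the empty set sums to $0$, so $f(0)$ has coefficient one in $Df$.

Put $z_0=0$. Let $L_r\subseteq\mathbb R^Z$ be the span of all functions of the form
$$z\mapsto F(z_{a_1}-z_{b_1},\dots,z_{a_r}-z_{b_r}),$$
where $F$ is arbitrary and the indices lie in $\{0,\dots,n\}$. Let $\|f\|_{(r)}$ be the $\ell_1$ norm of the orthogonal projection of $f$ onto $L_r^\perp$. This is a seminorm that vanishes exactly on $L_r$.

**Lemma 5.2.** *If $f\in L_{n-1}$, then $Df=0$.*

A product of two members of $L_k$ lies in $L_{2k}\subseteq L_{n-1}$. So if $g,h\in L_k$ and $h(h-g)$ vanishes on $Z\setminus\{0\}$, then it also vanishes at $0$. The next lemma makes this conclusion stable with only a linear error.

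**Lemma 5.3.** *There is a constant $C$, depending only on $n$, such that all $g,h:Z\to[0,\infty)$ satisfy*
$$h(0)-g(0)\le C\Big(\|g\|_{(k)}+\|h\|_{(k)}+\sum_{z\ne0}\min\{h(z),|h(z)-g(z)|\}\Big).$$

### 5.2 A Hard Second-Order Prior

Let $M$ be a positive integer and $\delta=1/(2M)$. For $w\in\{0,\delta,\dots,(M-1)\delta\}^n$ and $z\in Z$, define beliefs by
$$\xi^w_i=\Big(1+\frac{\delta}{4n}\Big)\frac{e^{w_i}}{\sum_{j\in[n]}e^{w_j}},\qquad x^{w,z}_i=\xi_i^w\,e^{-\delta z_i}.$$
We have $1/(2n)\le\xi_i^w\le2$ and $1-e^{-\delta}\ge\delta/2$. Hence
$$|x^{w,0}|=1+\frac\delta{4n},\qquad\text{while}\qquad |x^{w,z}|\le1\ \text{ for } z\ne0. \tag{1}$$
Let $\mathcal P_M$ be the law of $x^{w,z}$ for independent uniform $w$ and $z\in Z\setminus\{0\}$. For a function $f$ of the belief, write $f^w(z)=f(x^{w,z})$.

A *cell* is a set of beliefs defined by finitely many inequalities $x_a\ge\theta x_b$ or $x_a>\theta x_b$, with $\theta>0$ and $a\ne b$ in $\{0,\dots,n\}$. By Definition 2.2, the beliefs that reach a given leaf form a cell.

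**Lemma 5.4.** *For $0\le r\le n-2$, we have $\mathbb E_w\|\mathbb 1_R^w\|_{(r)}=O(\delta^{r+1})$, uniformly over cells $R$.*

For a strategy of size $N$, it follows that the seminorms in Lemma 5.3 total $O(N\delta^{k+1})$ over all messages, in expectation. The left sides total $\delta/(4n)$ by (1). Unless $N=\Omega(\delta^{-k})$, the difference must be paid for in loss. Appendix C gives the details.

## 6 Extension: Implementing Arbitrary Policies

We return to Binary BP, that is, $n=1$. Consider types $x^1<\dots<x^T$ and direct policies $\sigma_1,\dots,\sigma_T$, where $\sigma_i$ is BIC for type $i$. A strategy *implements* this profile if each type $i$ has a best response under which her action, given the state, is distributed according to $\sigma_i$.

**Theorem 6.1.** *If $T\le2^{K+1}-1$, every such profile is implemented by a strategy of depth at most $K$ with deterministic queries. If $T=2^{K+1}$, there are types and a profile that no strategy of depth at most $K$ implements.*

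The first statement for $K=1$ is [HILS23, Theorem 6.5]. Our construction sends one recommendation per type, in such a way that each type finds the other recommendations uninformative. The converse bounds how far the message distributions can move as the type increases.

## 7 Conclusion and Future Work

In the $n$-product game, committing to query removes the need to learn the receiver's belief when $n\le2$. For $n\ge3$ it saves at most a constant factor in queries as $\epsilon\to0$, and the saving tends to a factor of two as $n$ grows.

Several questions remain. For fixed $n$, we have the exact exponent for size, but our bounds on depth differ by a constant factor. The constant in Lemma 5.3 is not explicit, so our lower bounds for committed senders do not address large $n$ with fixed $\epsilon$. They also concern hard budgets rather than the expected number of queries. Finally, we do not know whether four states is the smallest number at which some persuasion game defeats every finite budget of committed queries.

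## References

[BBC+24] F. Bacchiocchi, M. Bollini, M. Castiglioni, A. Marchesi, and N. Gatti. Online Bayesian persuasion without a clue. arXiv:2411.06141, 2024.

[BKS15] M. Babaioff, R. Kleinberg, and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 62(2), 2015.

[CS04] V. Conitzer and T. Sandholm. Computational criticisms of the revelation principle. In *ACM EC*, 2004.

[DHKN17] S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

[Dor43] R. Dorfman. The detection of defective members of large populations. *Annals of Mathematical Statistics*, 14(4), 1943.

[DX16] S. Dughmi and H. Xu. Algorithmic Bayesian persuasion. In *STOC*, 2016.

[FH18] Y. Feng and J. Hartline. An end-to-end argument in mechanism design (prior-independent auctions for budgeted agents). In *FOCS*, 2018.

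[HILS23] K. Harris, N. Immorlica, B. Lucier, and A. Slivkins. Algorithmic persuasion through simulation: Information design in the age of generative AI. arXiv:2311.18138, November 2023. Revised February 2025.

[Hof52] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49(4), 1952.

[KG11] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 101(6), 2011.

[KMZL17] A. Kolotilin, T. Mylovanov, A. Zapechelnyuk, and M. Li. Persuasion of a privately informed receiver. *Econometrica*, 85(6), 2017.

[KO94] M. Keane and G. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4(2), 1994.

[LL25] C. Li and T. Lin. Information design with unknown prior. In *ITCS*, 2025. arXiv:2410.05533.

[NS94] N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 4, 1994.

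## A Appendix for Section 3

### A.1 Proof of Lemma 3.1

If the receiver buys product $a$, then $h\ge x_ag_a\ge g$, so $\lambda=|h-g|$. Otherwise $\lambda=2h$. In both cases $\lambda\ge\min\{h,|h-g|\}\ge0$.

Message $m$ has probability $p_0(g+h)$. Therefore
$$2p_0|x|-\Pr[\text{buy}\mid x]=p_0\sum_m\lambda(m,x)\ge0 .$$
Since $2p_0|x|=1-p_0(1-|x|)$ and utility is at most one, no strategy earns more than $1-p_0(1-|x|)_+$. The policy $\sigma^x$ earns exactly this. If $|x|\le1$, the left side of the display is $\mathrm{loss}(x)$, and $p_0\ge\frac12$. ∎

### A.2 Proof of Proposition 3.2

In state $i\ge1$, recommend $i$. In state $0$, recommend the answer to the test with $\theta_1=U$ and $\theta_2=1-U$, omitting $\theta_2$ if $n=1$.

The answer $1$ implies $U\le x_1$, and the answer $2$ implies $1-U\le x_2$. So in state $0$ each product $i$ is recommended with probability at most $x_i$. Recommendation $0$ reveals state $0$. Hence the strategy is BIC.

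The answer $0$ confines $U$ to an interval of length $(1-|x|)_+$. By Lemma 3.1, the loss is zero. ∎

## B Appendix for Section 4

### B.1 Proof of Lemma 4.1

**Size.** Bisect $[0,c]$ for each coordinate separately, using $\lceil\log_2(c/\delta)\rceil$ tests with two possible answers each.

**Depth.** Maintain intervals $[a_i,b_i]$ containing $\min\{x_i,c\}$, initially $[0,c]$. Call $i$ *open* if $b_i-a_i>\delta$. While $j\ge1$ coordinates are open, test all of them with $\theta_i=b_i-\eta_j(b_i-a_i)$. On answer $i$, set $a_i=\theta_i$. On answer $0$, set $b_i=\theta_i$ for every open $i$. At the end, output $y_i=a_i$.

Because $(1-\eta_j)^j=\eta_j$, each such test multiplies the product of the open lengths by exactly $\eta_j$. The sequence $\eta_j$ decreases from $\eta_1=\frac12$, so no length ever falls below $\eta_r\delta$.

Let $q_j$ count the tests made with exactly $j$ open coordinates, and put $\Lambda=\ln(c/\delta)+\gamma_r$. The open set only shrinks, so the tests made with at most $j$ open coordinates involve at most $j$ coordinates in all. Thus
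$$\sum_{l\le j}\gamma_lq_l\le j\Lambda\qquad\text{for every } j\le r .$$
The weights $1/\gamma_j$ decrease, so summation by parts gives $\sum_jq_j\le\Lambda\sum_j1/\gamma_j=\beta_r\Lambda$.

**Asymptotics.** The function $(1-\eta)^j-\eta$ decreases in $\eta$. It is nonnegative at $1/(j+1)$, and for $j\ge3$ it is nonpositive at $(\ln j)/j$. Hence $\ln j-\ln\ln j\le\gamma_j\le\ln(j+1)$ for $j\geq 3$, which gives $\beta_r\sim r/\ln r$. ∎

### B.2 Proof of Theorem 4.2

Take $\delta=\epsilon/(2n)$. In each case, the two trees of Lemma 4.1 give the two strategies in the statement. Note that capping odds at one does not change $(1-|x|)_+$.

**Uncommitted strategies.** Apply Lemma 4.1 to $[n]$ with $c=1$, and announce $\sigma^y$. The loss is at most $n\delta$.

**Direct strategies.** In state $i\ge1$, recommend $i$. In state $0$, apply Lemma 4.1 to $\{3,\dots,n\}$ with $c=1$. Lay down consecutive intervals of lengths $y_3,\dots,y_n$ starting at $0$, and let $Y$ be their total length. Draw $U$ uniformly from $(0,1)$. If $U\le Y$, recommend the product whose interval contains $U$. Otherwise test with $\theta_1=U-Y$ and $\theta_2=1-U$, and recommend the answer.

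In state $0$, each product $i$ is recommended with probability at most $x_i$, so the strategy is BIC. Recommendation $0$ implies $Y+x_1\le U\le1-x_2$. This has probability at most $(1-|x|)_++n\delta$, so the loss is at most $n\delta$. The final test adds one to the depth and at most triples the size.

**General strategies.** We analyze Algorithm 1.

*Sampling.* The only unspecified step is drawing a uniform point of $[0,x_j]$ when $c\le x_j\le2c$. That point is then shifted by the known left endpoint of the interval.

Draw independent uniform variables $t\in[c,2c]$ and $U\in(0,1)$. Use two tests to check whether $t\le x_j\le c/U$; ties have probability zero. If so, output $t$. Otherwise output a fresh uniform point of $[0,c]$. On $[c,x_j]$ the output has density $(1/c)(c/x_j)=1/x_j$. The remaining mass is $c/x_j$, so the density on $[0,c]$ is also $1/x_j$.

*Loss.* Steps 1–3 are deterministic, so all states of a group use the same intervals. The interval of product $i$ has length at most $x_i$. Hence at every real message sent in state $i$, the densities satisfy $x_ig_i\ge1\ge g_0$, and the receiver buys. She also buys when a state $i\ge1$ is revealed. A sale thus fails only when the state is $0$ and the message lies in no product's interval, after reflecting those of $G_2$.

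If no test in Step 2 answers $j$, all odds in $G$ are below $2\delta$. In all three cases of Step 3, therefore, the intervals of $G$ cover an initial segment of length at least
$$\min\Big\{1,\sum_{i\in G}x_i\Big\}-2|G|\delta .$$
The uncovered part of $[0,1]$ then has length at most $(1-|x|)_++2n\delta$. By Lemma 3.1, the loss is at most $\epsilon$.

*Size and depth.* Step 3 estimates at most $k$ odds. With the first tree of Lemma 4.1, the size is
$$O\Big(1+\sum_c(4c/\delta)^k\Big)=O(\delta^{-k}),$$
where the sum is over powers of two in $[\delta,1]$ and is geometric because $k\ge1$. With the second tree, a run that stops Step 2 at $c$ makes at most $\log_2(1/c)+\beta_k\ln(c/\delta)+O(1)$ queries. A run in which no test answers $j$ makes at most $\log_2(1/\delta)+2$. Since $\beta_k\ge1/\ln2$, both are at most $\beta_k\ln(1/\delta)+O(1)$. ∎

## C Appendix for Section 5

### C.1 Proof of Lemma 5.2

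By linearity, assume that $f$ is a function of $n-1$ differences $z_a-z_b$. Regard these as edges on the $n+1$ vertices $\{0,\dots,n\}$. The graph is disconnected, so it has a component $S$ that does not contain $0$.

Let $v\in\mathcal V$ be the indicator vector of $S$. Adding $v$ to $z$ changes none of the $n-1$ differences. So for each $W\not\ni v$, the terms of $Df$ indexed by $W$ and by $W\cup\{v\}$ cancel. ∎

### C.2 Proof of Lemma 5.3

Let $E(g,h)$ be the expression in parentheses.

Suppose first that $E(g,h)=0$. Then $g,h\in L_k$, so $h(h-g)\in L_{2k}\subseteq L_{n-1}$. This product vanishes at every $z\ne0$. Lemma 5.2 then gives $h(0)(h(0)-g(0))=0$. Since $g(0)\ge0$, we conclude that $h(0)-g(0)\le0$.

In general, $E$ is built from linear forms by finitely many sums, absolute values and minima. So finitely many hyperplanes through the origin cut the orthant $\{g,h\ge0\}$ into closed polyhedral cones, on each of which $E$ is linear. Choose a finite set of generators for each cone.

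At a generator with $E=0$, the inequality holds for every $C$ by the first step. Choose $C$ large enough for the finitely many generators with $E>0$. Both sides are linear on each cone, so the inequality extends from the generators to the whole orthant. ∎

### C.3 Proof of Lemma 5.4

Keep only the strongest inequality for each ordered pair $(a,b)$, so that $R$ is defined by at most $n(n+1)$ inequalities. Put $\xi_0^w=1$. At $x^{w,z}$, the inequality $x_a\ge\theta x_b$ reads
$$\ln\xi^w_a-\ln\xi^w_b-\ln\theta\ge\delta(z_a-z_b),$$
and similarly in the strict case. Call an inequality *active* at $w$ if its truth value is not constant over $z\in Z$. An active inequality satisfies
$$|\ln\xi^w_a-\ln\xi^w_b-\ln\theta|\le2^n\delta. \tag{2}$$

Regard the active inequalities as edges on $\{0,\dots,n\}$. Every active difference $z_a-z_b$ is a signed sum of differences along a spanning forest. So if that forest has at most $r$ edges, then $\mathbb 1_R^w\in L_r$. Otherwise some $r+1$ active inequalities form a forest.

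There are $O(1)$ possible such forests, and $\|\mathbb 1^w_R\|_{(r)}=O(1)$ always. It therefore suffices to fix one forest and show that all its edges are active with probability $O(\delta^{r+1})$.

Counting isolated vertices, the forest has $n-r\ge2$ components. Let $S_0$ be the component of $0$, and choose a representative in each of the other $n-r-1$ components. Suppose that $w$ and $w'$ both make all the edges active and agree on the representatives. We claim that $\|w-w'\|_\infty=O(\delta)$.

Put $\Delta_i=\ln\xi^w_i-\ln\xi^{w'}_i$. Then $\Delta_0=0$, and for $i\in[n]$,
$$\Delta_i=w_i-w_i'-\tau,\qquad\text{where }\ \tau=\ln\frac{\sum_je^{w_j}}{\sum_je^{w'_j}} .$$
By (2), $\Delta$ changes by $O(\delta)$ along each edge. Hence $\Delta_i=O(\delta)$ on $S_0$, and $\Delta_i=-\tau+O(\delta)$ off $S_0$.

Since $|\xi^w|=|\xi^{w'}|$, the first estimate shows that $\sum_{i\notin S_0}\xi^w_i$ and $\sum_{i\notin S_0}\xi_i^{w'}$ differ by $O(\delta)$. Both sums are at least $1/(2n)$, so the logarithm of their ratio is $O(\delta)$. By the second estimate, this logarithm is $-\tau+O(\delta)$. So $\tau=O(\delta)$, and $w_i-w_i'=\Delta_i+\tau=O(\delta)$ for all $i$, as claimed.

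Each choice of the representatives' coordinates thus allows only $O(1)$ grid points $w$. Hence $O(M^{n-r-1})$ of the $M^n$ grid points make all the edges active, which is a fraction $O(\delta^{r+1})$. ∎

### C.4 Proof of Theorem 5.1

**General strategies.** Consider a strategy of size $N$ with expected loss at most $\epsilon$ under $\mathcal P_M$. Let $\mathcal R(\rho,\omega,m)$ be the set of cells of the leaves labeled $m$ in the tree for $(\rho,\omega)$. For every belief whose odds are all at most $2$,
$$g(m,x)=\mathbb E_\rho\sum_{R\in\mathcal R(\rho,0,m)}\mathbb 1_R(x),$$
$$h(m,x)=\sum_{i\in[n]}\mathbb E_\rho\sum_{R\in\mathcal R(\rho,i,m)}\int_0^2\mathbb 1_{R\cap\{x_i\ge u\}}(x)\,du .$$
Each set $R\cap\{x_i\ge u\}$ is again a cell, and each tree has at most $N$ leaves over all messages. The triangle inequality and Lemma 5.4, with $r=k\le n-2$, give
$$\mathbb E_w\sum_m\Big(\|g(m,\cdot)^w\|_{(k)}+\|h(m,\cdot)^w\|_{(k)}\Big)=O(N\delta^{k+1}).$$

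Apply Lemma 5.3 to $g(m,\cdot)^w$ and $h(m,\cdot)^w$, sum over $m$, and average over $w$. By (1), the left sides sum to $|x^{w,0}|-1=\delta/(4n)$. This uses only that the trees output some message at $x^{w,0}$. By (1) and Lemma 3.1, the minimum terms contribute at most
$$2\,\mathbb E_w\sum_{z\ne0}\mathrm{loss}(x^{w,z})\le2|Z|\epsilon .$$
So for a constant $C_1$ that depends only on $n$,
$$\delta\le C_1\big(N\delta^{k+1}+\epsilon\big). \tag{3}$$
Choose $M=\lfloor1/(4C_1\epsilon)\rfloor$. Then $C_1\epsilon\le\delta/2$ and $\delta=\Theta(\epsilon)$, so $N\ge\delta^{-k}/(2C_1)=\Omega(\epsilon^{-k})$.

**Direct strategies.** Again use $\mathcal P_M$. Let $f(x)$ be the probability of recommending $0$ in state $0$, and put $\phi(x)=f(x)-(1-|x|)$.

For $x$ in the support, BIC gives $g_0(i,x)\le x_ig_i(i,x)\le x_i$ for each product $i$, so $\phi(x)\ge0$. The sender earns at most $1-p_0f(x)$, so $\phi(x)\le2\,\mathrm{loss}(x)$. On the other hand, $f\ge0$ and (1) give $\phi^w(0)\ge\delta/(4n)$.

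The function $z\mapsto1-|x^{w,z}|$ lies in $L_1$, so $D\phi^w=Df^w$ by Lemma 5.2. Since $D$ vanishes on $L_{n-2}$, we have $|Df^w|=O(\|f^w\|_{(n-2)})$. The function $f$ is an average of sums of at most $N$ cell indicators, so Lemma 5.4 gives $\mathbb E_w|Df^w|=O(N\delta^{n-1})$. Isolating the term $\phi^w(0)$ in $D\phi^w$ yields
$$\frac{\delta}{4n}\le\mathbb E_w\,\phi^w(0)=O\big(N\delta^{n-1}+\epsilon\big).$$
Choosing $M$ as after (3) gives $N=\Omega(\epsilon^{-(n-2)})$.

**Uncommitted strategies.** Let the prior be uniform on the $M^n$ beliefs whose odds all lie in $\{(1+j/M)/(4n):0\le j<M\}$. Fix one announced policy, whose likelihoods $g_\omega(m)$ do not depend on the belief, and two beliefs $x,x'$ in the support. We claim that for all $m$ and all $i\in[n]$,
$$|x_i-x_i'|\,g_i(m)\le\lambda(m,x)+\lambda(m,x'). \tag{4}$$

If type $x$ buys nothing after $m$, then $\lambda(m,x)=2h\ge x_ig_i$. If she buys $a\ne i$, then $\lambda(m,x)\ge h-x_ag_a\ge x_ig_i$. In either case (4) holds, because $x_i\ge1/(4n)\ge|x_i-x'_i|$. The same applies to $x'$. If both types buy $i$, then $0\le x_ig_i-g_0\le\lambda(m,x)$ and $0\le x_i'g_i-g_0\le\lambda(m,x')$, which again gives (4).

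Summing (4) over $m$ and using Lemma 3.1, we get
$$\|x-x'\|_\infty\le2\big(\mathrm{loss}(x)+\mathrm{loss}(x')\big).$$
So each policy has loss below $1/(16nM)$ on at most one type. For each seed, at most $N$ policies can be announced. If $N\le M^n/2$, the expected loss is therefore at least $1/(32nM)$. Taking $M=\lfloor1/(64n\epsilon)\rfloor$ forces $N>M^n/2=\Omega(\epsilon^{-n})$. ∎

## D Appendix for Section 6

### D.1 Proof of Theorem 6.1

**Construction.** For type $i$ and state $\omega\in\{0,1\}$, let $j$ be the element of $\{i-1,i\}$ with the same parity as $\omega$. For fixed $\omega$, the index $j$ is nondecreasing in $i$ and takes at most $\lceil(T+1)/2\rceil\le2^K$ values. So binary search finds $j$ with at most $K$ tests.

Send a vector $(m_1,\dots,m_T)$ with independent coordinates, where
$$m_t\sim\sigma_t(\cdot\mid t\bmod2)\ \text{ if } t\le j,\qquad m_t\sim\sigma_t(\cdot\mid (t-1)\bmod2)\ \text{ if } t>j .$$
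Consider type $i$. For $t\ne i$, the truth of "$t\le j$" does not depend on the state, so $m_t$ has the same law in both states. The coordinate $m_i$ has law $\sigma_i(\cdot\mid\omega)$. Her posterior therefore depends only on $m_i$. Since $\sigma_i$ is BIC for her, playing $m_i$ is a best response.

**Converse.** Let $T=2^{K+1}$, and choose all odds in $(1-1/T,1)$. For odd $i$, let $\sigma_i$ recommend the true state. For even $i$, let it always recommend $0$. These policies are BIC.

Suppose that a strategy of depth at most $K$ implements them. Let $\mu_i$ and $\nu_i$ be the laws of the message for type $i$ in states $0$ and $1$, and let $\mathrm{TV}$ denote total variation distance. For odd $i$, the message determines the state, so $\mathrm{TV}(\mu_i,\nu_i)=1$. For even $i$, action $0$ is always a best response, so $x^i\nu_i\le\mu_i$ and $\mathrm{TV}(\mu_i,\nu_i)\le1-x^i<1/T$. By the triangle inequality,
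$$\sum_{i<T}\big(\mathrm{TV}(\mu_i,\mu_{i+1})+\mathrm{TV}(\nu_i,\nu_{i+1})\big)\ge(T-1)(1-1/T)>T-2 .$$

However, each tree divides the types into at most $2^K$ intervals. For a fixed seed and state, the message thus changes at most $2^K-1$ times as $i$ increases. Coupling the types through the seed bounds the same sum by $2(2^K-1)=T-2$, a contradiction. ∎
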